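\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{On the Worst-Case Loss of Decoding Thresholds for Binary Codes on the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver for Binary Phase Shift Keying on the Additive White Gaussian Noise channel that uses $z$ reliability thresholds distinguishes $K=2z+1$ levels. Senger, Sidorenko and Zyablov located the best thresholds for Generalized Minimum Distance decoding of a fixed code at high signal-to-noise ratio (SNR). There, one threshold gains $1.4$\,dB over hard decisions. In this paper the binary code is arbitrary, possibly nonlinear, and the decoding complexity is unrestricted. For every $K\geq2$ and every SNR we give an explicit $K$-level quantizer that loses at most $20\log_{10}(K/(K-1))$\,dB against unquantized maximum likelihood decoding for all codes, up to a factor $e$ in error probability. We then show that this loss is optimal in the high-SNR limit, even if the receiver knows the code and chooses the quantizer for each symbol from the earlier quantizer outputs. For suitable codes at high SNR, a single threshold thus gains any amount below $6.02$\,dB over hard decisions. The thresholds of Senger, Sidorenko and Zyablov have a worst-case loss of at least $3.01$\,dB in this limit, for every fixed $z$.
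\end{abstract}

\section{Introduction}

Forney's \emph{Generalized Minimum Distance (GMD)} decoding \cite{forney} passes soft information to an algebraic decoder by erasing unreliable symbols. In the version of Blokh and Zyablov \cite{bz}, the erasures are determined by $z$ thresholds. Senger, Sidorenko and Zyablov \cite{ssz} optimized these thresholds for a linear binary code with \emph{Binary Phase Shift Keying (BPSK)} on the \emph{Additive White Gaussian Noise (AWGN)} channel. When the code is fixed and the noise vanishes, the best single threshold tends to $3-2\sqrt2$. It gains $1.4$\,dB over hard decisions, out of the $3$\,dB gained by full GMD decoding. Later work treats erasing rules that inspect all unquantized reliabilities \cite{adaptive} and stronger algebraic decoders \cite{gs}.

The thresholds form a quantizer, which limits every decoder placed behind it. This limit is usually measured by cutoff rate \cite{lee}, by mutual information \cite{ky}, or for particular codes \cite{tomlinson}. Two lines of work compare channels for whole classes of codes. The ``more capable'' order of K\"orner and Marton \cite{km} transfers reliability to a subcode, and its quantitative version \cite{kh} gives list decoding bounds. H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{hss} transfer reliability from the erasure channel to other channels through the Bhattacharyya parameter, for linear codes of superlogarithmic distance; see \cite{sharp} for a recent sharpening. To our knowledge, the loss of a $K$-level quantizer in the worst case over all binary codes has not been determined.

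We show that the best bound valid for all binary codes and all SNRs, up to a constant factor in error probability, is
\begin{equation}\label{eqn:main}
20\log_{10}\frac{K}{K-1}\ \mathrm{dB}.
\end{equation}
This is $6.02$\,dB for hard decisions and $3.52$, $1.94$ and $1.34$\,dB for $z=1,2,3$ thresholds. The upper bound holds at every code length with the factor $e$. The matching lower bound is proved at high SNR, for codes of rate close to one and positive relative distance. It covers every receiver that measures each symbol once with at most $K$ outcomes, including adaptive ones. Our examples depend on the noise level and need not be linear, and our decoders are not GMD decoders. They are therefore consistent with the gains stated in \cite{ssz}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:one} shows by an elementary example that one threshold can gain almost $6.02$\,dB. Section~\ref{sec:z} proves the upper bound (\ref{eqn:main}) and Section~\ref{sec:adaptive} the lower bound. Section~\ref{sec:other} evaluates other threshold locations, among them those of \cite{ssz}, and Section~\ref{sec:end} concludes.

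\section{Definitions and Notations}\label{sec:def}

A code is any set $\C\subseteq\{-1,+1\}^n$ with at least two elements. A uniformly chosen $\vec x\in\C$ is received as $\vec y$ with $y_j=x_j+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian variables. We call $\sigma$ the noise level. Let $Q$ be the standard Gaussian tail function and let $p_\sigma(J\,|\,x)$ be the probability that $x+\sigma\xi_1\in J$. The binary entropy function $H$ is measured in nats.

A $K$-level \emph{quantizer} $\phi$ partitions $\mathbb R$ into at most $K$ measurable \emph{cells} and reports the cell that contains its input. Hard decisions have the single cell boundary $0$. Thresholds $0<T_1<\dots<T_z$ give the boundaries $\pm T_1,\dots,\pm T_z$, so that $K=2z+1$. We allow thresholds above $1$.

Let $P(\C,\sigma)$ be the word error probability of \emph{Maximum Likelihood (ML)} decoding from $\vec y$, and $P(\C,\phi,\sigma)$ that of ML decoding from $\phi(y_1),\dots,\phi(y_n)$. The \emph{worst-case loss} of $\phi$ is
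\begin{equation*}
\Lambda(\phi,\sigma):=\inf\Big\{\lambda\geq1:\ \sup_{\C}\frac{P(\C,\phi,\sigma)}{P(\C,\lambda\sigma)}<\infty\Big\},
\end{equation*}
where $\C$ ranges over codes of all lengths. In decibels it is $20\log_{10}\Lambda$. Note that $P(\C,\lambda\sigma)$ is nondecreasing in $\lambda$.

Besides Hoeffding's inequality and the bound $Q(u)\leq\frac12e^{-u^2/2}$ for $u\geq0$, we use three known facts.
\begin{itemize}
\item[F1.] A nontrivial linear combination of independent variables with log-concave densities has a log-concave density. A variable with such a density is smaller than its mean with probability at least $1/e$ (Gr\"unbaum's inequality, see \cite{lv}).
\item[F2.] The function $\nu(b):=\E[\xi_1\,|\,\xi_1>b]$ satisfies $\nu'=\nu(\nu-b)$. This derivative is increasing and lies in $(0,1)$ \cite{sampford}.
\item[F3.] A Hamming ball of radius $\alpha n\leq n/2$ has at most $e^{nH(\alpha)}$ elements.
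\end{itemize}

\section{The Single Threshold Case}\label{sec:one}

Let $\C_\sigma$ consist of all words of length
\begin{equation*}
n:=\big\lceil\sigma^{-2}e^{1/(2\sigma^2)}\big\rceil
\end{equation*}
with exactly one symbol $-1$. This is pulse position modulation. Detecting it with a threshold near the pulse level is a known device, used for instance by Koch and Lapidoth \cite{kl} for capacity per unit energy.

\begin{theorem}\label{thm:one}
Fix $0<T<1$ and $1\leq\lambda<1+T$. As $\sigma\to0$, the error probability of $\C_\sigma$ tends to one with hard decisions at noise level $\sigma$, and to zero with the single threshold $T$ at noise level $\lambda\sigma$.
\end{theorem}
\begin{proof}
For any vector of hard decisions, the likelihood of a codeword is at most $1/Q(1/\sigma)$ times the likelihood of the word $(+1,\dots,+1)$. Summing over these vectors bounds the probability of correct decoding by $1/(nQ(1/\sigma))=O(\sigma)$.

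With the threshold, we look for a unique symbol below $-T$. The error probability is at most
\begin{equation*}
Q\Big(\frac{1-T}{\lambda\sigma}\Big)+n\,Q\Big(\frac{1+T}{\lambda\sigma}\Big),
\end{equation*}
which tends to zero since $(1+T)/\lambda>1$.
\end{proof}

For $T\to1$ the gain approaches $20\log_{10}2\approx6.02$\,dB. The reason is that the code makes one symbol value much more likely than the other, which moves the relevant decision point away from zero. A quantizer for all codes has to be prepared for any decision point between $-1$ and $+1$.

\section{The General $z$ Thresholds Case}\label{sec:z}

We treat all $K\geq2$ together. For an interval $J$ of positive length and a real $x$, let $m_J(x)$ be the mean of $x+\sigma\xi_1$ conditioned on lying in $J$. Define the \emph{value} and the \emph{spread} of $J$ by
\begin{align*}
v(J)&:=\tfrac12\big(m_J(1)+m_J(-1)\big),\\
\delta(J)&:=m_J(1)-m_J(-1).
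\end{align*}
The derivative $m_J'(x)$ is the conditional variance divided by $\sigma^2$, so $\delta(J)\geq0$. By symmetry, $\delta(-J)=\delta(J)$.

Given the cells $J_1,\dots,J_n$ of the received symbols, the \emph{correlation decoder} maximizes $\sum_jx_jv(J_j)$ over the code. Ties are counted as errors. We analyze it by conditioning the noise on the cells, as in the classical comparison of Rademacher and Gaussian averages \cite{lt}.

\begin{lemma}\label{lem:compare}
Let $\lambda\geq1$, and let every cell be an interval with $\delta(J)\leq2-2/\lambda$. For every code and every transmitted codeword, the error probability of the correlation decoder at noise level $\sigma$ is at most $e$ times that of unquantized ML decoding at noise level $\lambda\sigma$.
\end{lemma}
\begin{proof}
Fix the codeword $\vec x$. The vector $\vec y':=\vec x+\lambda(\vec y-\vec x)$ is a channel output at noise level $\lambda\sigma$. Since $x\,m_J(x)=x\,v(J)+\delta(J)/2$ for $x=\pm1$, we have
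\begin{align}
\E[x_jy'_j\,|\,J_j]&=1+\lambda\big(x_jv(J_j)+\delta(J_j)/2-1\big)\nonumber\\
&\leq\lambda\,x_jv(J_j).\label{eqn:mean}
\end{align}
Condition on cells $J_1,\dots,J_n$ for which the correlation decoder fails. Choose a codeword $\vec x'\neq\vec x$ with $\sum_j(x_j-x'_j)v(J_j)\leq0$. Each $x_j-x'_j$ is a nonnegative multiple of $x_j$, so by (\ref{eqn:mean}) the variable
\begin{equation*}
D:=\sum_j(x_j-x'_j)\,y'_j
\end{equation*}
has conditional mean at most zero. Conditionally, the $y'_j$ are independent Gaussian variables truncated to intervals, and their densities are log-concave. By F1, $D<0$ with conditional probability at least $1/e$. In that event $\vec y'$ is strictly closer to $\vec x'$ than to $\vec x$, and ML decoding fails. Averaging over the cells proves the claim.
\end{proof}

It remains to cut the real line into $K$ intervals of spread at most $2/K$. We bound the spread first for half-lines and then for bounded intervals.

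\begin{lemma}\label{lem:outer}
For $T\geq0$, the spread $\delta$ of $(T,\infty)$ satisfies
\begin{equation*}
2-2\delta\geq\sqrt{(T+1)^2+4\sigma^2}-\sqrt{(T-1)^2+4\sigma^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $b_1:=(T-1)/\sigma$ and $b_2:=(T+1)/\sigma$. Then $\delta=2-\sigma(\nu(b_2)-\nu(b_1))$. Solving the quadratic equation in F2 gives $2\nu(b)=b+\sqrt{b^2+4\nu'(b)}$, hence
\begin{equation*}
\frac{2-2\delta}{\sigma}=\sqrt{b_2^2+4\nu'(b_2)}-\sqrt{b_1^2+4\nu'(b_1)}.
\end{equation*}
By F2, the right side is at least $\sqrt{b_2^2+c}-\sqrt{b_1^2+c}$ with $c=4\nu'(b_1)<4$. Since $|b_1|\leq b_2$, this difference is nonincreasing in $c$, and we may replace $c$ by $4$.
\end{proof}

\begin{lemma}\label{lem:inner}
The spread $\delta$ of any interval of length $2r$ satisfies
\begin{equation*}
\delta^2+3\sigma^2\delta\leq4r^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $U$ have a density $f$ proportional to $e^{-(u-s)^2/(2\sigma^2)}$ on $[-r,r]$, and let $\mu(s)$ be its mean. The function $\mu$ is odd and increasing. If the interval has center $c$, then $\delta=\mu(1-c)-\mu(-1-c)$.

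Assume first that $|c|\leq1$. Integrating the derivative of $(r^2-u^2)f(u)$ over $[-r,r]$ gives
\begin{equation*}
2\sigma^2\mu(s)=s\,\E[r^2-U^2]-\E[U(r^2-U^2)].
\end{equation*}
For $s\geq0$ the last expectation is nonnegative, because $f(u)\geq f(-u)$ for $u\geq0$. With $\E U^2\geq\mu(s)^2$ we obtain
\begin{equation*}
s\geq F(\mu(s)),\qquad F(\mu):=\frac{2\sigma^2\mu}{r^2-\mu^2}.
\end{equation*}
The function $F$ is convex on $[0,r)$, and $\delta=\mu(1-c)+\mu(1+c)$. Averaging over $s=1\pm c$ yields $1\geq F(\delta/2)$, that is, $\delta^2+4\sigma^2\delta\leq4r^2$.

Now assume that $|c|>1$. Then $\mu(1-c)$ and $\mu(-1-c)$ have the same sign, so $\delta\leq r$. We also use Jacobson's bound $\mathrm{Var}\,U\leq4r^2/9$ \cite{jacobson}. To verify it, write the unimodal density $f$ as a mixture of uniform distributions between its mode $u_0$ and points $u\in[-r,r]$. Each of them has second moment $u^2/3+u_0^2/9\leq4r^2/9$ about $u_0/3$. Since $\sigma^2\mu'(s)=\mathrm{Var}\,U$, it follows that $\sigma^2\delta\leq8r^2/9$. Thus $\delta^2+3\sigma^2\delta\leq11r^2/3$.
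\end{proof}

The three lemmas give explicit cell boundaries that depend only on $K$ and $\sigma$.

\begin{theorem}\label{thm:upper}
For $K\geq2$ and $\sigma>0$, let $\phi^*$ have the boundaries
\begin{equation*}
q\Big(\frac{2k}{K}-1\Big),\quad 1\leq k<K,\qquad q:=\sqrt{1+\frac{K^2\sigma^2}{K-1}}.
\end{equation*}
Then every binary code $\C$ satisfies
\begin{equation*}
P(\C,\phi^*,\sigma)\leq e\,P\Big(\C,\frac{K}{K-1}\,\sigma\Big).
\end{equation*}
In particular, $\Lambda(\phi^*,\sigma)\leq K/(K-1)$.
\end{theorem}
\begin{proof}
Put $a:=1-2/K$, so that $(q^2-1)(1-a^2)=4\sigma^2$. The outermost boundaries are $\pm T$ with $T=aq$, and
\begin{equation*}
(T\pm1)^2+4\sigma^2=(q\pm a)^2.
\end{equation*}
By Lemma~\ref{lem:outer}, both half-lines have spread at most $1-a=2/K$. Bounded cells occur only for $K\geq3$. They have $r=q/K$, and
\begin{equation*}
4r^2=\frac4{K^2}+\frac{4\sigma^2}{K-1}\leq\Big(\frac2K\Big)^2+3\sigma^2\cdot\frac2K.
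\end{equation*}
By Lemma~\ref{lem:inner}, their spread is at most $2/K$ as well. Lemma~\ref{lem:compare} applies with $\lambda=K/(K-1)$.
\end{proof}

For $K=2z+1$ the thresholds are
\begin{equation}\label{eqn:thresholds}
T_i=(2i-1)\sqrt{\frac1{(2z+1)^2}+\frac{\sigma^2}{2z}},\quad i=1,\dots,z.
\end{equation}
Any unquantized ML decoder attains the bound when it is fed with the values $v(J_j)$. The case $K=2$ shows that no code sequence improves on the limiting gain of Theorem~\ref{thm:one}.

\section{The Adaptive Case}\label{sec:adaptive}

An \emph{adaptive receiver} knows the code and the noise level. In each of $n$ steps it selects an unread position $j$ and a quantizer, and it learns the cell containing $y_j$. Both selections may depend on all earlier outcomes and on private randomness. At the end it outputs a codeword. This includes asymmetric, position-dependent and dithered thresholds, as well as decision feedback.

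We call a cell $J$ \emph{$(a,b)$-ambiguous} at noise level $\sigma$ if
\begin{equation*}
p_\sigma(J\,|-1)\geq e^{-a^2/(2\sigma^2)},\quad p_\sigma(J\,|+1)\geq e^{-b^2/(2\sigma^2)}.
\end{equation*}
Writing $|\cdot|$ for Lebesgue measure, a sufficient condition is
\begin{equation}\label{eqn:suff}
\begin{aligned}
|J\cap[-1-a,-1+a]|&\geq\sqrt{2\pi}\,\sigma\quad\text{and}\\
|J\cap[1-b,1+b]|&\geq\sqrt{2\pi}\,\sigma.
\end{aligned}
\end{equation}

An ambiguous cell is harmful at positions whose symbol has a matching bias. We build a code with positions of several biases, and we hide their locations until a constant fraction of the word has been read. The construction uses superposition coding \cite{cover}, and hiding by a linear code as in \cite{ow}.

\begin{lemma}\label{lem:codes}
Fix $0<R<1$, $\lambda\geq1$ and $0<\gamma<1/\lambda$. Fix positive numbers $a_k,b_k$ with $a_k+b_k=2\gamma$ for $k=1,\dots,N$. For every sufficiently small $\sigma$ there is an $\eta>0$ such that, for all large $n$, some code of length $n$, rate at least $R$ and minimum distance at least $\eta n$ has the following properties.
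\begin{itemize}
\item[(a)] At noise level $\lambda\sigma$, the quantizer with boundaries $\theta_k:=a_k/\gamma-1$ allows decoding with error probability at most $e^{-\eta n}$.
\item[(b)] At noise level $\sigma$, an adaptive receiver is correct with probability at most $e^{-\eta n}$ if each of its quantizers has an $(a_k,b_k)$-ambiguous cell for some $k$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Parameters.} Put $R':=(1+R)/2$ and fix $\rho,\tau\in(0,1/2)$ with
\begin{equation*}
H(\rho)<(1-R')\ln2,\qquad H(\tau)+\tau\ln2<R'\ln2.
\end{equation*}
Let $A_k:=\lceil e^{a_k^2/(2\sigma^2)}\rceil$ and $B_k:=\lceil e^{b_k^2/(2\sigma^2)}\rceil$. Let $\ell$ be the least integer with $2^\ell\geq(16/\rho)\sum_k(A_k+B_k)$, so that $\ell=O(\sigma^{-2})$. Define
\begin{align*}
c&:=\tfrac12\big((\gamma\lambda)^{-2}-1\big)\min_k\min\{a_k^2,b_k^2\}>0,\\
p&:=2N\,2^{-\ell}e^{-c/\sigma^2}.
\end{align*}
From $H(\alpha)\leq\alpha\ln(e/\alpha)$ we get $H(10p)=O(2^{-\ell}\sigma^{-2}e^{-c/\sigma^2})$. Hence, for small $\sigma$, we have $10p<1/2$ and
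\begin{equation}\label{eqn:small}
H(10p)<\min\Big\{\frac{\tau\,2^{-\ell}}{\ell+1},\ (R'-R)\ln2\Big\}.
\end{equation}
We also take $\sigma$ so small that all the numbers
\begin{equation}\label{eqn:tests}
Q\Big(\frac{a_k}{\gamma\lambda\sigma}\Big),\qquad Q\Big(\frac{b_k}{\gamma\lambda\sigma}\Big)
\end{equation}
are at most $\rho/8$. They are the error probabilities, for the symbols $-1$ and $+1$, of a comparison with $\theta_k$ at noise level $\lambda\sigma$. From now on $\sigma$ is fixed and $n$ is large.

\emph{The hidden labels.} Put $L:=\lceil R'n\rceil$ and $w:=\lfloor\tau n/(\ell+1)\rfloor$. We need a linear map that sends $\omega\in\F_2^L$ to $n$ pairs $(u_j,s_j)\in\F_2\times\F_2^\ell$ such that
\begin{itemize}
\item[(i)] $\vec u(\omega)=(u_1,\dots,u_n)$ has weight above $\rho n$ for $\omega\neq0$;
\item[(ii)] for uniform $\omega$, any $w$ pairs are independent and uniform.
\end{itemize}
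A uniformly random linear map violates (i) with probability at most $2^{L-n}e^{nH(\rho)}$. It violates (ii) only if the linear forms at some $w$ positions are dependent, which has probability at most $\binom nw2^{w(\ell+1)-L}$. Both bounds tend to zero by the choice of $\rho$ and $\tau$. We fix a map with (i) and (ii).

For each $k$, declare $A_k+B_k$ of the labels in $\F_2^\ell$ to have \emph{type} $k$, using disjoint sets of labels. The remaining labels have type $0$. Position $j$ has the type of $s_j$.

Draw $\omega$ uniformly, and then draw symbols $X_j$ independently given $\omega$. At type $0$ put $X_j=(-1)^{u_j}$. At type $k\geq1$ put $X_j=-1$ with probability $A_k/(A_k+B_k)$, and $X_j=+1$ otherwise. Then
\begin{equation}\label{eqn:joint}
\begin{aligned}
\Pr[j\text{ has type }k,\ X_j=-1]&=A_k2^{-\ell},\\
\Pr[j\text{ has type }k,\ X_j=+1]&=B_k2^{-\ell}.
\end{aligned}
\end{equation}

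\emph{The code.} Someone who knows $\omega$ knows the symbols of type $0$, and can estimate a symbol of type $k$ by comparing its received value with $\theta_k$. Let $\epsilon_j$ be the error probability of this estimate at noise level $\lambda\sigma$, given $(\omega,\vec X)$. It is zero or one of the numbers (\ref{eqn:tests}). Since $A_k\leq2e^{a_k^2/(2\sigma^2)}$, we have $A_kQ(a_k/(\gamma\lambda\sigma))\leq e^{-c/\sigma^2}$, and likewise for $B_k$. Thus (\ref{eqn:joint}) gives $\E\epsilon_j\leq p$.

Call a pair $(\omega,\vec x)$ of positive probability \emph{good} if at most $\rho n/4$ positions have nonzero type and $\sum_j\epsilon_j\leq4pn$. By Markov's inequality, each condition fails with probability at most $1/4$.

By F3, greedy coloring partitions $\{-1,+1\}^n$ into at most $e^{nH(10p)}$ classes of minimum distance above $10pn$. The probability of a pair $(\omega,\vec x)$, if positive, depends only on the numbers of symbols $-1$ and $+1$ of each nonzero type. It therefore takes at most $(n+1)^{2N}$ values. So there is a set $\mathcal G$ of equally probable good pairs, all with words in one color class, such that
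\begin{equation}\label{eqn:mass}
\Pr[\mathcal G]\geq\frac{e^{-nH(10p)}}{2(n+1)^{2N}}.
\end{equation}
Let $\C$ be the set of these words. In a good pair, $\vec x$ is within Hamming distance $\rho n/4$ of $(-1)^{\vec u(\omega)}$, so $\vec x$ determines $\omega$ by (i). Consequently $\vec X$ is uniform on $\C$ when conditioned on $\mathcal G$. Every pair has probability at most $2^{-L}$, so $\C$ has at least $2^L\Pr[\mathcal G]$ words. By (\ref{eqn:small}) and (\ref{eqn:mass}), its rate is at least $R$.

\emph{Proof of (a).} Fix a transmitted codeword. The decoder first compares every received symbol with $\theta_1$. By Hoeffding's inequality, at most $\rho n/4$ of these decisions are wrong, except with probability $e^{-\rho^2n/32}$. The decisions are then within distance $\rho n/2$ of $(-1)^{\vec u(\omega)}$, and (i) identifies $\omega$.

The decoder next forms the estimates described above. Those belonging to the true $\omega$ contain at most $5pn$ errors, except with probability $e^{-2p^2n}$. The minimum distance of $\C$ exceeds $10pn$, so these errors are corrected.

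\emph{Proof of (b).} We may fix the private randomness of the receiver. Run the receiver on the unconditioned word $\vec X$ at noise level $\sigma$, and reveal $\omega$ to it after the last step. This can only increase its best success probability.

A possible record $(j_1,J_1),\dots,(j_n,J_n)$ of positions and cells occurs exactly when $y_{j_i}\in J_i$ for all $i$. Given $\omega$ and the record, the symbols are therefore independent, and the law of $X_{j_i}$ depends only on $u_{j_i}$, $s_{j_i}$ and $J_i$. Let $M_i$ be the larger of its two probabilities. The success probability is at most
\begin{equation*}
\E\prod_{i=1}^nM_i\leq\E\prod_{i=1}^wM_i.
\end{equation*}

By (ii), any $w$ of the quadruples $(u_j,s_j,X_j,y_j)$ are independent. For $i\leq w$, condition on the first $i-1$ positions read and on their quadruples. This conditioning involves no other quadruple. It fixes $M_1,\dots,M_{i-1}$, the position $j_i$ and its quantizer. Hence the quadruple at $j_i$ still has its unconditional law. If $J$ is an $(a_k,b_k)$-ambiguous cell of this quantizer, then by (\ref{eqn:joint}) the event ``type $k$ and cell $J$'' contributes
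\begin{equation*}
2^{-\ell}\min\{A_k\,p_\sigma(J\,|-1),\ B_k\,p_\sigma(J\,|+1)\}\geq2^{-\ell}
\end{equation*}
to the conditional mean of $1-M_i$. The success probability is thus at most $(1-2^{-\ell})^w$.

Conditioning on $\mathcal G$ multiplies this probability by at most $1/\Pr[\mathcal G]$. On the code $\C$, the receiver therefore succeeds with probability at most
\begin{equation*}
2(n+1)^{2N}\exp\big(nH(10p)-w2^{-\ell}\big),
\end{equation*}
which decays exponentially in $n$ by (\ref{eqn:small}). All claims now hold with a sufficiently small $\eta>0$.
\end{proof}

The lower bound follows because every $K$-level quantizer has an ambiguous cell of one of $K$ fixed kinds.

\begin{theorem}\label{thm:lower}
Fix $K\geq2$, $0<R<1$ and $1\leq\lambda<K/(K-1)$. For every sufficiently small $\sigma$ there is an $\eta>0$ such that, for all large $n$, some binary code of length $n$, rate at least $R$ and minimum distance at least $\eta n$ has the following properties.
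\begin{itemize}
\item[(a)] At noise level $\lambda\sigma$, a fixed symmetric $(K+1)$-level quantizer allows decoding with error probability at most $e^{-\eta n}$.
\item[(b)] At noise level $\sigma$, every adaptive receiver with $K$-level quantizers is correct with probability at most $e^{-\eta n}$.
\end{itemize}
Consequently, with $\phi$ ranging over all $K$-level quantizers,
\begin{equation*}
\lim_{\sigma\to0}\ \inf_\phi\Lambda(\phi,\sigma)=\sup_{\sigma>0}\ \inf_\phi\Lambda(\phi,\sigma)=\frac K{K-1}.
\end{equation*}
\end{theorem}
\begin{proof}
Choose $\varepsilon>0$ with $\gamma:=1-1/K+\varepsilon<1/\lambda$. For $k=1,\dots,K$ put
\begin{equation*}
a_k:=\frac{2(k-1)}K+\varepsilon,\qquad b_k:=\frac{2(K-k)}K+\varepsilon.
\end{equation*}
Then $a_k+b_k=2\gamma$, and the $K$ boundaries $\theta_k=(2k-1-K)/(K\gamma)$ are symmetric about zero.

For $i=0,\dots,K$, let $I_i$ be the interval of length $2\varepsilon$ centered at $-1+2i/K$. Given a $K$-level quantizer, assign to each $I_i$ a cell that meets it in measure at least $2\varepsilon/K$. Some cell $J$ is assigned to two intervals $I_i$ and $I_{i'}$ with $i<i'$. Put $k:=i+1$. All points of $I_i$ are within $a_k$ of $-1$, and all points of $I_{i'}$ are within $b_k$ of $+1$. By (\ref{eqn:suff}), $J$ is $(a_k,b_k)$-ambiguous as soon as $\sqrt{2\pi}\sigma\leq2\varepsilon/K$. Lemma~\ref{lem:codes} gives (a) and (b).

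Unquantized ML decoding is at least as good as the decoder in (a). Hence $\Lambda(\phi,\sigma)\geq\lambda$ for every $K$-level $\phi$, and Theorem~\ref{thm:upper} supplies the matching upper bound.
\end{proof}

For $K=2$, the quantizer in (a) is the single threshold $T=1/(1+2\varepsilon)$. The gain of Theorem~\ref{thm:one} thus persists for asymptotically good codes and against all adaptive one-bit receivers.

Part (b) also covers list outputs. A list of at most $z$ candidates contains the transmitted codeword with probability at most $ze^{-\eta n}$, since the receiver could pick one candidate at random. The final step of the decoder in \cite{ssz}, which selects from such a list using the unquantized $\vec y$, does not avoid the bound.

\section{Other Threshold Locations}\label{sec:other}

The same lemmas evaluate any fixed set of boundaries $-1<t_1<\dots<t_{K-1}<1$, where $K\geq2$. Put $t_0:=-1$ and $t_K:=1$, and let $G:=\max_k(t_{k+1}-t_k)$ be the largest gap.

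They also apply to the thresholds $0<T_1<\dots<T_z\leq1$ of \cite[Theorems~1 and~2]{ssz}, which depend on $\sigma$. In our notation, the equations defining them state that every bounded cell $J$ satisfies
\begin{equation}\label{eqn:ssz}
p_\sigma(J\,|-1)\,p_\sigma(J\,|+1)=Q\big((1+T_z)/\sigma\big).
\end{equation}

\begin{theorem}\label{thm:other}
A fixed quantizer $\phi$ with boundaries in $(-1,1)$ and largest gap $G$ satisfies
\begin{equation*}
\lim_{\sigma\to0}\Lambda(\phi,\sigma)=\frac2{2-G}.
\end{equation*}
For every fixed $z\geq1$, the quantizers $\phi_\sigma$ given by (\ref{eqn:ssz}) satisfy
\begin{equation*}
\liminf_{\sigma\to0}\Lambda(\phi_\sigma,\sigma)\geq\sqrt2.
\end{equation*}
\end{theorem}
\begin{proof}
The spread of a bounded cell is at most its length. For $J=(t_{K-1},\infty)$ we have $m_J(-1)\geq t_{K-1}$ and $m_J(1)\leq1+\sigma\nu(0)\leq1+\sigma$. The other half-line is treated by reflection. All spreads are thus at most $G+\sigma$, and Lemma~\ref{lem:compare} gives $\Lambda\leq2/(2-G-\sigma)$ for small $\sigma$.

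Conversely, let $t_{k+1}-t_k=G$ and $0<\varepsilon<G/2$. By (\ref{eqn:suff}), the cell containing $(t_k,t_{k+1})$ is $(1+t_k+\varepsilon,\,1-t_{k+1}+\varepsilon)$-ambiguous for small $\sigma$. Apply Lemma~\ref{lem:codes} with $N=1$ and $\gamma=1-G/2+\varepsilon$, and let $\varepsilon\to0$.

For the second statement, let $\pi_\sigma$ be the right side of (\ref{eqn:ssz}). For the two half-lines, the left side is at most $\pi_\sigma$. The geometric mean of the two channel densities has integral $e^{-1/(2\sigma^2)}$. The Cauchy--Schwarz inequality on each cell therefore gives
\begin{align*}
e^{-1/(2\sigma^2)}&\leq\sum_J\sqrt{p_\sigma(J\,|-1)\,p_\sigma(J\,|+1)}\\
&\leq(2z+1)\sqrt{\pi_\sigma}.
\end{align*}
For $J=(T_z,\infty)$ this means $p_\sigma(J\,|-1)=\pi_\sigma\geq e^{-1/\sigma^2}/(2z+1)^2$, while $p_\sigma(J\,|+1)\geq1/2$. Hence $J$ is $(\sqrt2+\varepsilon,\varepsilon)$-ambiguous for small $\sigma$. Apply Lemma~\ref{lem:codes} with $\gamma=1/\sqrt2+\varepsilon$, and let $\varepsilon\to0$.
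\end{proof}

Geometrically, the worst-case loss at high SNR is decided by the longest piece into which the boundaries cut $[-1,1]$. Among fixed thresholds in $(0,1)$, the unique best choice is $T_i=(2i-1)/(2z+1)$, the limit of (\ref{eqn:thresholds}). For $z=1$, the threshold $1/3$ loses $3.52$\,dB and the threshold $3-2\sqrt2$ loses $4.65$\,dB. As $z$ grows, the loss of (\ref{eqn:thresholds}) tends to zero, whereas the high-SNR loss of (\ref{eqn:ssz}) stays at least $3.01$\,dB.

\section{Conclusions and Outlook}\label{sec:end}

With the thresholds (\ref{eqn:thresholds}), every binary code at every SNR can be decoded within $20\log_{10}(1+1/(2z))$\,dB of unquantized ML decoding, up to a factor $e$ in error probability. In the high-SNR limit, no receiver that measures each symbol once with $2z+1$ outcomes has a better guarantee. In the same sense, the largest gain of a single threshold over hard decisions is $6.02$\,dB.

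We have not determined the best factor in place of $e$, nor the exact worst-case loss at a given finite SNR. The codes of Theorem~\ref{thm:lower} are not explicit, and their relative distance is small. Another open case is a receiver that may return to a symbol after reading others. The codes of Theorem~\ref{thm:lower} are decodable with two such passes of one comparison per symbol, so a lower bound for that model needs a different construction.

\end{document}
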